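# PREDICTION UNDER ORDER RESTRICTIONS: NONASYMPTOTIC MINIMAX REGRET

Claude

*Autonomous unpublished manuscript*

Consider the decreasing ($j=1$) or unimodal ($j=2$) densities which live on an interval of length $L$ and are bounded by $H$, with $HL>1$. We study the minimax regret of these classes when $n$ arbitrary observations are predicted under logarithmic loss. For decreasing densities we give an exact formula, valid for all $n$, $H$ and $L$. For both classes we give explicit upper and lower bounds, whose ratio tends to one when $HL\ge2$ and $\log(HL)/n\to0$. The regret is then equivalent to $\frac32(j\sigma)^{2/3}n^{1/3}$, where $\sigma$ is an explicit function of $HL$, equivalent to $\log(HL)$ when $HL$ is large. For $j=1$ and fixed $HL$, the next terms are $-\frac{11}{18}\log n$ and an explicit constant. We also compute exactly the regret of the decreasing distributions on a finite alphabet, in terms of the cycles of a random permutation.

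*Key words and phrases.* Decreasing and unimodal densities, minimax regret, Shtarkov integral, Grenander estimator, random permutations.

## 1. Introduction

Let $\Theta_1(H,L)$ be the set of nonincreasing probability densities on $[0,L]$ with values in $[0,H]$. Let $\Theta_2(H,L)$ be the corresponding set of unimodal densities, those which are nondecreasing to the left of some point and nonincreasing to its right. We write $B=HL$ and $\delta=B-1$, and always assume $B>1$.

Points $x_1,\dots,x_n$ of $[0,L]$ are revealed one at a time, and before seeing each of them we announce a density for it. Such a strategy is the same thing as a joint density $q$ on $[0,L]^n$. No probabilistic assumption is made on the points. We compare our log-likelihood with that of the best element of the class, so that the minimax regret is

$$\rho_n^{(j)}(B)=\inf_q\ \sup_{x_1,\dots,x_n}\ \sup_{f\in\Theta_j(H,L)}\ \log\frac{f(x_1)\cdots f(x_n)}{q(x_1,\dots,x_n)}. \tag{1.1}$$

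By a change of scale it depends on $H$ and $L$ only through $B$. The best $q$ is proportional to the maximized likelihood [Shtarkov (1987)], which gives

$$\rho_n^{(j)}(B)=\log W_n^{(j)},\qquad W_n^{(j)}=\int_{[0,L]^n}\ \sup_{f\in\Theta_j(H,L)}\ \prod_{i=1}^nf(x_i)\,dx. \tag{1.2}$$

Our purpose is to evaluate this integral. Define

$$\sigma=\sigma(B)=\min_{c>0}\int_0^\infty\Big(\frac{1+c\delta}{1+cw}\Big)^{1/2}\frac{dw}{1+w},\qquad \Lambda=\tfrac32(j\sigma)^{2/3}n^{1/3}. \tag{1.3}$$

We shall find an exact formula for $W_n^{(1)}$ and prove that, for $j=1,2$, all $n\ge1$ and all $B>1$,

$$-8\sqrt\Lambda-(2j-1)\log B-2j\log n-7\ \le\ \rho_n^{(j)}(B)-\Lambda\ \le\ (j-1)\log B+\big(2j-\tfrac32\big)\log n+1. \tag{1.4}$$

In particular $\rho_n^{(j)}(B)/\Lambda\to1$ whenever $B\ge2$ and $(\log B)/n\to0$. For decreasing densities and fixed $B$ we shall go down to the constant term:

$$\rho_n^{(1)}(B)=\tfrac32\sigma^{2/3}n^{1/3}-\tfrac{11}{18}\log n+c(B)+o(1). \tag{1.5}$$

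The question comes from Birgé (1987). He proved that, under mild restrictions, the minimax $\mathbb L^1$ risk over these two classes is of order $(jS/n)^{1/3}$, with $S=\log(1+HL)$. His bounds for unimodal densities are about a factor 40 apart. He asked how this ratio could be reduced, and whether $S$ is the right index when $HL$ is close to one. One may then wonder whether the same classes admit a minimax problem which can be solved exactly for finite $n$, and whether the solution shows what the logarithm counts.

The regret is such a problem, and the answer is clearest in the discrete case. Let $W_{n,d}$ be the analogue of (1.2) for nonincreasing distributions on $\{1,\dots,d\}$, and $C_n(r)$ its analogue for *all* distributions on $r$ letters. We shall see that, for all $n$ and $d$,

$$W_{n,d}=\mathbb E\,[C_n(R_d)], \tag{1.6}$$

where $R_d$ is the number of cycles of a uniform random permutation of $d$ letters. The order restriction thus replaces $d$ letters by $R_d$ letters, and the mean of $R_d$ is about $\log d$.

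For regular parametric families, the expansion of the regret up to $o(1)$ is due to Rissanen (1996); Szpankowski (1998) analysed $C_n(r)$ through the generating function that we use below. For large classes, entropy methods give bounds on the order of magnitude [Cesa-Bianchi and Lugosi (2001)]. For decreasing densities bounded away from zero and infinity, Hore, Wang and Ramdas (2026) obtain an expected excess loss $O(n^{1/3})$ for i.i.d. data, and a pathwise bound of order $(n\log n)^{1/2}$ under conditions on the sequence.

For decreasing distributions on $d$ letters, Shamir (2013) found that each parameter costs about $\frac12\log(n/d^3)$ when $d=o(n^{1/3})$, and gave bounds of order $n^{1/3+\varepsilon}$ for larger $d=O(n)$. Acharya, Jafarpour, Orlitsky and Suresh (2014) showed that the redundancy is $o(n)$ if $\log d=o(n/\log n)$, and is not if $\log d$ is of order $n$. From (1.6) we obtain the leading term of the regret, with its constant, throughout the range $d/n^{1/3}\to\infty$, $\log d=o(n)$.

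The closest exact results that we know are Gaussian. In a Gaussian location model the integral (1.2) is a Wills functional [Mourtada (2023)], and Gao and Vitale (2001) computed the intrinsic volumes of the set of bounded monotone functions.

Our tool is the classical correspondence between convex minorants and cycles [Sparre Andersen (1954), Spitzer (1956)]. Groeneboom and Pyke (1983) used this circle of ideas to study the Grenander estimator under the uniform distribution. The observation made here is that, on each step of that estimator, the maximized likelihood exactly cancels the power of the step length which appears in the volume element. What remains is the scale invariant measure $dv/v$ for the heights $v$ of the steps. This is the source of the logarithm, and it turns (1.2) into a question about a compound Poisson vector.

Section 2 contains the exact formulas, Section 3 the bounds (1.4), and Section 4 the asymptotics. Section 5 discusses the index $\sigma$ and the consequences for estimation. The proofs of the propositions are in the Appendix.

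## 2. Exact evaluation of the regret

From now on $H=1$ and the interval is $[0,B]$. Put

$$p_m=m^me^{-m}/m!,\qquad p_0=1 .$$

The sequence $p_m$ decreases and $mp_m$ increases. For $m\ge1$ we have $(e\sqrt m)^{-1}\le p_m\le(2\pi m)^{-1/2}$, and $p_m\sim(2\pi m)^{-1/2}$.

We recall some standard facts [Robertson, Wright and Dykstra (1988), Chapter 1]. The isotonic regression $y^*$ of a finite sequence $y$ is the sequence of slopes of the greatest convex minorant of its partial sums. It depends continuously on $y$. Its partial sums are at most those of $y$, with equality at the end of each *block*, that is, of each maximal interval on which $y^*$ is constant. Its last term is the largest mean of a terminal segment of $y$.

Call $y$ *generic* if distinct nonempty sets of coordinates have distinct means. For generic $y$, the blocks form the only partition into intervals such that

(i) the means of $y$ over the successive intervals increase;

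(ii) in each interval, every proper initial segment has a larger mean than the whole interval.

The next lemma is the argument of Spitzer and Bohnenblust [see Spitzer (1956)]. For a permutation $\pi$, let $y^\pi_i$ be the mean of $y$ over the cycle of $\pi$ which contains $i$.

**LEMMA 1.** (a) *Exactly one cyclic shift of a generic sequence satisfies* (ii) *as a single interval.*

(b) *If $F$ is continuous and symmetric on $[0,\infty)^d$, then for every $y$ in this set*

$$\sum_\pi F\big((y_{\pi(1)},\dots,y_{\pi(d)})^*\big)=\sum_\pi F(y^\pi).$$

**PROOF.** (a) Subtract the mean. The partial sums are then distinct, and the shift must start just after the smallest one.

(b) By continuity we may take $y$ generic. Given an ordering of the indices, cut it into the blocks of the reordered sequence and close each block into a cycle. By (a) and (i), the resulting permutation determines the ordering, and every permutation is obtained. This bijection matches the terms of the two sums. □

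**THEOREM 1.** *For all $n,d\ge1$,*

$$W_{n,d}=\mathbb E[C_n(R_d)]=\frac1{p_n}\,[z^n]\prod_{i=1}^d\Big(1+\frac1i\sum_{m\ge1}p_mz^m\Big), \tag{2.1}$$

*where $[z^n]$ denotes the coefficient of $z^n$.*

**PROOF.** Reverse the alphabet, so that the distributions are nondecreasing. If $y$ is the vector of letter counts of a word of length $n$, the maximum likelihood estimate is $y^*/n$. Since $y$ and $y^*$ have the same sum on each block, the maximized likelihood is $F(y^*)$, where $F(v)=\prod_i(v_i/n)^{v_i}$.

A sum over all words is unchanged when the letters are permuted. By Lemma 1(b), $W_{n,d}$ is therefore the mean over $\pi$ of the sum over all words of $F(y^\pi)$.

Let $\pi$ have $r$ cycles, and let $N_c$ be the number of positions of the word whose letter lies in the cycle $c$. Then $F(y^\pi)=\prod_c\big(N_c/(n|c|)\big)^{N_c}$. There are $\prod_c|c|^{N_c}$ words which visit a prescribed sequence of cycles, so the sum over words is $C_n(r)$. This is the first equality. The second follows from

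$$C_n(r)=\frac1{p_n}[z^n]\Big(\sum_{m\ge0}p_mz^m\Big)^r,\qquad \mathbb E[x^{R_d}]=\frac{x(x+1)\cdots(x+d-1)}{d!}.\qquad\square$$

For densities we work with spacings, and we treat $j=1$ and $j=2$ together. Let $y$ now be a $j$-tuple of finite, possibly empty, sequences of positive numbers, with $n$ terms in all. We write $|y|$ for the sum of the terms, and compute $y^*$ on each sequence separately. The symbol $\int dy$ includes a sum over the $(n+1)^{j-1}$ ways of sharing $n$ terms among the sequences. Define

$$M(y)=\max\Big\{\prod_if_i:\ 0\le f_i\le1,\ \ f\text{ nonincreasing along each sequence},\ \ \sum_if_iy_i\le1\Big\},$$

$$V_n^{(j)}(B)=n!\int_{|y|\le B}M(y)\,dy,\qquad V_0^{(j)}(B)=1 .$$

Suppose that $y$ lists the spacings of a sample, read outwards from a point $\mu$. Then $M(y)$ is the largest likelihood among the densities of the class with mode $\mu$. It is attained by a uniform density on a unit interval if $|y|\le1$, and by a step function otherwise. In particular $W_n^{(1)}=V_n^{(1)}(B)$.

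The answer involves the functions

$$G_m^{(j)}(t)=\sum_{r\ge1}\frac{j^r}{r!}\sum_{\substack{m_1+\dots+m_r=m\\ m_l\ge1}}\ \int_{(0,\infty)^r}\mathbf 1\Big\{\sum_lm_lw_l\le t\Big\}\prod_{l=1}^r\frac{p_{m_l}\,dw_l}{1+w_l},\qquad m\ge1, \tag{2.2}$$

with $G_0^{(j)}(t)=\mathbf 1\{t\ge0\}$. Their joint transform is simple. For $u,s,\theta>0$ put

$$\varphi(u)=\sum_{m\ge1}p_me^{-um},\qquad \Psi(s,\theta)=\int_0^\infty\varphi(s+\theta w)\frac{dw}{1+w}.$$

Expanding the exponential gives

$$\sum_{m\ge0}\int_{[0,\infty)}e^{-sm-\theta t}\,dG_m^{(j)}(t)=\exp\big(j\Psi(s,\theta)\big). \tag{2.3}$$

**PROPOSITION 1.** *For $n\ge1$, $B>1$ and $j=1,2$,*

$$V_n^{(j)}(B)=(n+1)^{j-1}+\sum_{m=1}^n\frac{n!}{m!\,p_m}\int_{\mathcal A_m}(1-|y'|)^m\,G_m^{(j)}(\delta\tau)\,dy'. \tag{2.4}$$

*Here $y'$ has $n-m$ terms, $\tau=m/(1-|y'|)$, and $\mathcal A_m$ is the set where $|y'|<1$ and all the terms of $(y')^*$ are at most $1/\tau$. The term $m=n$ equals $G_n^{(j)}(\delta n)/p_n$.*

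For $j=1$ this has a probabilistic form. Let $U_1<\dots<U_n$ be uniform order statistics on $[0,1]$, with $U_0=0$, and put

$$\tau_m=\frac m{1-U_{n-m}},\qquad E_m=\{\tau_m\le\tau_i\ \text{ for }m<i\le n\},\qquad 1\le m\le n .$$

**THEOREM 2.** *For all $n\ge1$ and $B>1$,*

$$\exp\rho_n^{(1)}(B)=1+\sum_{m=1}^n\frac1{p_m}\,\mathbb E\big[G_m^{(1)}(\delta\tau_m)\,\mathbf 1_{E_m}\big]. \tag{2.5}$$

**PROOF.** Let $k=n-m$. The first $k$ spacings of the $U_i$ have density $(n!/m!)(1-|y'|)^m$. They belong to $\mathcal A_m$ when $(U_k-U_l)/(k-l)\le(1-U_k)/m$ for all $0\le l<k$. This inequality is equivalent to $\tau_m\le\tau_{n-l}$. □

For example, $\rho_1^{(1)}(B)=\log(1+\log B)$.

## 3. Upper and lower bounds

We first reduce both classes to the quantity

$$Z_j(n,t)=\sum_{m=0}^nG_m^{(j)}(t).$$

An unknown mode can be moved to a sample point, which gives an upper bound, or drawn at random, which gives a lower bound.

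**PROPOSITION 2.** *For $n\ge1$, $B>1$ and $j=1,2$,*

$$\frac{Z_j(n,\delta n-2)}{2n\,(nB)^{j-1}}\ \le\ \frac{G_n^{(j)}(\delta n-1)}{p_n\,(nB)^{j-1}}\ \le\ W_n^{(j)}\ \le\ \frac{(n^2B)^{j-1}}{p_n}\,Z_j(n,\delta n). \tag{3.1}$$

It remains to invert (2.3). For small $u$, $\varphi(u)$ is close to $(2u)^{-1/2}$. This suggests defining, for $t>0$,

$$I(s,\theta)=\int_0^\infty\frac{dw}{(1+w)\sqrt{2(s+\theta w)}},\qquad \Lambda_j(n,t)=\min_{s,\theta>0}\big[ns+t\theta+jI(s,\theta)\big]. \tag{3.2}$$

The function $I$ has a positive definite Hessian and is homogeneous of degree $-1/2$. It tends to infinity as $\theta\to0$, and $\partial_sI\to-\infty$ as $s\to0$. The minimum is therefore attained at a unique interior point, at which

$$-j\,\partial_sI=n,\qquad -j\,\partial_\theta I=t,\qquad jI=\tfrac23\Lambda_j(n,t). \tag{3.3}$$

Putting $\theta=cs$ and minimizing first over $s$, we find that $\Lambda_j(n,\delta n)$ is the number $\Lambda$ of (1.3).

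**PROPOSITION 3.** *We always have $\log Z_j(n,t)\le\Lambda_j(n,t)$. If $\Lambda_j(n,t)\ge1$, then*

$$\log Z_j(n,t)\ge\Lambda_j(n,t)-8\sqrt{\Lambda_j(n,t)}-j\log(1+t)-3j/\sqrt2-\log6 .$$

We also need two bounds on $\sigma$. The square root in (1.3) is at least $\min\{1,(\delta/w)^{1/2}\}$, and it tends to $(\delta/w)^{1/2}$ as $c\to\infty$. Hence

$$\log B+2\sqrt\delta\,\arctan\big(1/\sqrt\delta\big)\ \le\ \sigma\ \le\ \pi\sqrt\delta . \tag{3.4}$$

**THEOREM 3.** *The bounds* (1.4) *hold for $j=1,2$, all $n\ge1$ and all $B>1$. If $B\ge2$ and $(\log B)/n\to0$, then*

$$\rho_n^{(j)}(B)\sim\tfrac32(j\sigma)^{2/3}n^{1/3}.$$

**PROOF.** The upper bound follows from Propositions 2 and 3 and from $1/p_n\le e\sqrt n$.

Since the regret is nonnegative, we may assume $\Lambda\ge64$ for the lower bound. By (3.4), $\Lambda^3\le134\,\delta n$. Thus $\delta n>2$, and (3.2) gives

$$\Lambda\ \ge\ \Lambda_j(n,\delta n-2)\ \ge\ \Big(1-\frac2{\delta n}\Big)\Lambda\ \ge\ \Lambda-\frac{268}{\Lambda^2}\ \ge\ \Lambda-0.07 .$$

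Apply Proposition 3 with $t=\delta n-2$, for which $1+t\le nB$. With (3.1) we get

$$\rho_n^{(j)}(B)\ge\Lambda-8\sqrt\Lambda-(2j-1)\log(nB)-\log n-\big(0.07+3j/\sqrt2+\log12\big),$$

and the last bracket is less than 7.

Finally $\sigma\ge\log B$, so that $\Lambda\ge\frac32(\log B)^{2/3}n^{1/3}$. When $B\ge2$ and $(\log B)/n\to0$, all the remainders in (1.4) are therefore $o(\Lambda)$. □

## 4. Asymptotic evaluation

In this section $B>1$ is fixed, and constants may depend on it. Let $(s_0,\theta_0)$ minimize $s+\delta\theta+jI(s,\theta)$, and let $\Sigma$ be the Hessian of $jI$ at this point. We define a universal constant, which is finite by Lemma A.1:

$$\kappa=\int_0^\infty\Big[\varphi(u)-\frac1{\sqrt{2u}}+\frac23\mathbf 1\{u<1\}\Big]\frac{du}u .$$

Finally, put

$$s=s_0n^{-2/3},\qquad\theta=\theta_0n^{-2/3},\qquad K_n=\frac{e^{\Lambda+j\kappa}\,\theta^{2j/3}}{2\pi\theta_0\,n\sqrt{\det\Sigma}} .$$

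The two ingredients of (2.5) are evaluated as follows.

**PROPOSITION 4.** *For $j=1,2$, the ratio*

$$G_m^{(j)}(t)\Big/\Big(K_n\,e^{s(m-n)+\theta(t-\delta n)}\Big)$$

*is bounded uniformly in $m$, $t$ and large $n$. It tends to one along any sequence such that $n\to\infty$ and $|m-n|+|t-\delta n|=o(n^{5/6})$.*

**PROPOSITION 5.** *Let $b_k=\sum_{l>k}p_l/l$, so that $b_k\sim(2/(\pi k))^{1/2}$. For $0\le k<n$,*

$$b_k\le\mathbb P(E_{n-k})\le b_k+\frac{\sqrt k}{n-k}.$$

**THEOREM 4.** *For fixed $B>1$, the expansion* (1.5) *holds as $n\to\infty$, with*

$$c(B)=\kappa-\tfrac13\log\theta_0-\tfrac12\log(\pi s_0\det\Sigma),$$

*where $s_0$, $\theta_0$ and $\Sigma$ are computed with $j=1$. For unimodal densities,*

$$\rho_n^{(2)}(B)=\tfrac32(2\sigma)^{2/3}n^{1/3}+O(\log n).$$

**PROOF.** The second statement follows from the upper bound in (1.4), the second inequality in (3.1) and Proposition 4.

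For the first, write $m=n-k$ in (2.5). On $E_m$ we have $\tau_m\le\tau_n=n$. By Proposition 4, the term of index $k$ is thus at most $CK_np_n^{-1}e^{-sk}\,\mathbb P(E_{n-k})$. We measure the terms against $K_np_n^{-1}n^{1/3}$.

The terms with $k>n/2$ are together exponentially small in $n^{1/3}$. For $k\le n/2$, Proposition 5 gives $\mathbb P(E_{n-k})\le C(k+1)^{-1/2}$. The terms with $k>An^{2/3}$ therefore contribute an arbitrarily small fraction when the constant $A$ is large.

Now let $k\le An^{2/3}$. Uniformly in this range, $p_{n-k}\sim p_n$ and $\mathbb P(E_{n-k})\sim b_k\ge cn^{-1/3}$. Moreover

$$n-\tau_{n-k}=\frac{k-nU_k}{1-U_k}.$$

For large $n$ this is at most $2(k-nU_k)$ whenever it is positive. Since $\mathbb E(k-nU_k)^2\le k+1$,

$$\mathbb P\big(n-\tau_{n-k}>n^{3/5}\big)=O(n^{-8/15})=o(b_k).$$

As $\theta n^{3/5}\to0$, Proposition 4 shows that the term of index $k$ is uniformly equivalent to $K_np_n^{-1}b_ke^{-sk}$. Letting $n$ and then $A$ tend to infinity, we obtain

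$$W_n^{(1)}\sim\frac{K_n}{p_n}\sum_{k\ge0}b_ke^{-sk}\sim K_n\sqrt{2\pi n}\,\sqrt{2/s}=\frac{e^{\Lambda+\kappa}\,n^{-11/18}}{\theta_0^{1/3}\sqrt{\pi s_0\det\Sigma}}.\qquad\square$$

The discrete case is simpler, because (2.1) involves only one variable.

**THEOREM 5.** *If $n\to\infty$, $d/n^{1/3}\to\infty$ and $\log d=o(n)$, then*

$$\log W_{n,d}\sim\tfrac32\big[\log(d/n^{1/3})\big]^{2/3}\,n^{1/3}.$$

**PROOF.** Put $\ell=\log(d/n^{1/3})$ and $r=(n/\ell)^{1/3}$. Both tend to infinity, and $\log(d/r)\sim\ell$. Let $g_m$ be the coefficient of $z^m$ in the product (2.1), and let

$$F(u)=\log\sum_mg_me^{-um}=\sum_{i=1}^d\log\big(1+\varphi(u)/i\big).$$

Fix $0<\gamma\le1$ and take $u=(\gamma r)^{-2}/2$. By Lemma A.1, $\varphi\sim\gamma r$, $-\varphi'\sim(\gamma r)^3$ and $u^2\varphi''\le\gamma r$ at this point. Hence $\sum_{i\le d}(i+\varphi)^{-1}\sim\ell$. Comparison with an integral gives

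$$\varphi\sum_{i\le d}(i+\varphi)^{-1}\le F\le\varphi+\varphi\log(1+d/\varphi).$$

Therefore $F\sim\gamma r\ell$. Differentiating the sum that defines $F$, we also get $-F'\sim\gamma^3n$ and $u^2F''=O(r\ell)$.

With $\gamma=1$, the inequality $g_n\le e^{nu+F(u)}$ gives $\log W_{n,d}\le(\frac32+o(1))r\ell$.

With $\gamma<1$, let $N$ take the value $m$ with probability $g_me^{-um-F(u)}$. Its mean is $-F'$ and its variance is $F''$, so $N/n\to\gamma^3$ in probability. Consequently

$$\sum_{m\le n}g_m=e^{F(u)}\,\mathbb E\big[e^{uN}\mathbf 1\{N\le n\}\big]\ge\exp\big[(\tfrac32\gamma+o(1))\,r\ell\big].$$

Now $W_{m,d}$ is nondecreasing in $m$, as one sees by moving the sum over the last letter inside the supremum. Thus $g_m\le W_{m,d}\le W_{n,d}$ for $m\le n$, and the left side is at most $(n+1)W_{n,d}$. Let $\gamma\to1$. □

## 5. Final remarks

**REMARK 1.** By (3.4), $\sigma\sim\pi\sqrt{\log B}$ as $B\to1$. For the regret, the right index near $HL=1$ is therefore neither $\log(HL)$ nor $\log(1+HL)$. At the other end, splitting the integral in (1.3) at $w=1/c$ gives

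$$\sigma\le(1+c\delta)^{1/2}\,[\log(1+1/c)+2].$$

The choice $1/c=\delta\log B$, together with (3.4), shows that $\sigma\sim\log B$ as $B\to\infty$, and we recover Birgé's index. For $B=3$ the minimum in (1.3) is at $c=1$, so that $\sigma=2\sqrt3$ and $\rho_n^{(1)}(3)\sim\frac32(12n)^{1/3}$.

**REMARK 2.** A standard averaging argument [see Yang and Barron (1999)] turns regret into risk. Let $X_1,\dots,X_n$ be i.i.d. with density $f\in\Theta_j(H,L)$, and let $q$ be the optimal strategy for $n+1$ points. Let $\hat f_n$ be the average of the $n+1$ densities $q(\cdot\mid X_1,\dots,X_i)$, $0\le i\le n$. The chain rule, convexity and Pinsker's inequality give

$$\tfrac12\Big(\mathbb E\int|f-\hat f_n|\Big)^2\le\mathbb E\int f\log(f/\hat f_n)\le\frac{\rho_{n+1}^{(j)}(B)}{n+1}.$$

When $B\ge2$ and $(\log B)/n\to0$, the Kullback–Leibler risk is thus at most $(\frac32+o(1))(j\sigma/n)^{2/3}$. There is no factor $\log n$, although the densities may vanish. The $\mathbb L^1$ risk is at most $(\sqrt3+o(1))(j\sigma/n)^{1/3}$.

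Theorem 1 of Birgé (1987) bounds the minimax $\mathbb L^1$ risk from below by $0.207(jS/n)^{1/3}-0.137jS/n$ when $1.6\le S\le n/(5j)$. Both of our risk bounds therefore have the right order when $S\ge1.6$ and $S/n\to0$. If also $S\to\infty$, the ratio of the upper and lower $\mathbb L^1$ bounds is eventually below 8.4, for both classes. For comparison, the Grenander estimator is known to come within a factor 10 for decreasing densities [Birgé (1989); see Samworth (2025)].

**REMARK 3.** For decreasing densities, $H$ and $L$ need not be known. Mix the optimal strategies for $H=(1+1/n)^a$ and $L=(1+1/n)^b$, over integers with $a+b>0$, using weights proportional to $(1+a^2)^{-1}(1+b^2)^{-1}$. If $HL\ge2$, rounding $H$ and $L$ upwards to this grid multiplies $\delta$, and hence $\sigma^2$, by at most $1+6/n$. Simultaneously for all such $H$ and $L$, the regret of the mixture with respect to $\Theta_1(H,L)$ is then at most

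$$(1+2/n)\Lambda+O\big(\log[n(2+|\log H|+|\log L|)]\big).$$

## 6. Conclusion

Under logarithmic loss, the minimax problem for bounded decreasing densities has an exact solution. When $HL\ge2$ and $\log(HL)=o(n)$, passing to unimodal densities multiplies its leading term by $2^{2/3}$. We have left some questions open.

— What are the coefficient of $\log n$ and the constant term for unimodal densities? Our treatment of the unknown mode loses a power of $n$ in $W_n^{(2)}$.

— Can the term $8\sqrt\Lambda$ in (1.4) be replaced by a universal multiple of $\log(2nB)$? Theorem 4 gives a logarithmic remainder only for fixed $B$.

— What is the leading constant when the points are i.i.d. from a density of the class, and the expected loss is compared with that of the true density? Theorem 3 gives only an upper bound for it.

## APPENDIX

**LEMMA A.1.** *Let $\psi(u)=\varphi(u)-(2u)^{-1/2}$. For all $u>0$,*

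$$-\min\big\{\tfrac23,(2u)^{-1/2}\big\}\le\psi(u)\le0,\qquad\frac{\varphi(u)}{2u}\le-\varphi'(u)\le(2u)^{-3/2},\qquad u^2\varphi''(u)\le(2u)^{-1/2}.$$

*As $u\to0$, we have $\psi(u)=-\frac23+O(\sqrt u)$ and $-\varphi'(u)\sim(2u)^{-3/2}$.*

**PROOF.** We use the classical identity $\sum_{m\ge0}m^mz^m/m!=1/(1-T)$, where $Te^{-T}=z$ and $0<T<1$. With $z=e^{-1-u}$ and $a=1-T$ it gives

$$\varphi=\frac{1-a}a,\qquad-\varphi'=\frac{1-a}{a^3},\qquad2u=a^2\sum_{i\ge0}\frac{2a^i}{i+2}.$$

The statements about $u\to0$ follow at once.

The successive coefficients of the last series have ratios $(i+2)/(i+3)$. Those of $(1-a)^{-2/3}$ have ratios $(i+\frac23)/(i+1)$, which are at least as large. Hence $a^2\le2u\le a^2(1-a)^{-2/3}$, and this gives both bounds on $-\varphi'$. The upper one shows that $\psi$ is nondecreasing, from $-\frac23$ to $0$. Also $\psi\ge-(2u)^{-1/2}$, because $\varphi\ge0$.

Finally, $me^{-0.4um}\le(0.4eu)^{-1}$, so that

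$$u^2\varphi''(u)\le\frac{u}{0.4e}\big(-\varphi'(0.6u)\big)\le\frac{u\,(1.2u)^{-3/2}}{0.4e}\le(2u)^{-1/2}.\qquad\square$$

**PROOF OF PROPOSITION 1.** Where $|y|\le1$ we have $M=1$, and this region gives the first term of (2.4).

Suppose $|y|>1$. There is a unique $\tau>0$ such that

$$\sum_i\min(y_i^*,1/\tau)=1. \tag{A.1}$$

Put $f_i=\min\{1,1/(\tau y_i^*)\}$. This is nonincreasing along each sequence and constant on blocks, so $\sum f_iy_i=\sum f_iy_i^*=1$. For any admissible $(h_i)$ in the definition of $M$, summation by parts gives $\sum h_iy_i^*\le\sum h_iy_i\le1$. Since $f_i$ maximizes $\log h-\tau hy_i^*$ over $0<h\le1$, we get $\sum\log h_i\le\sum\log f_i$. Therefore $M(y)=\prod f_i$.

Cut each sequence just before $y^*$ first exceeds $1/\tau$. Call $y'$ the initial parts and $y''$ the final parts, and let $m$ be the number of terms of $y''$. We have $m\ge1$ because $|y|>1$. Equation (A.1) reads $|y'|+m/\tau=1$. Thus $y'\in\mathcal A_m$, and all the terms of $(y'')^*$ exceed $1/\tau$.

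Conversely, take any pair $(y',y'')$ with these two properties, where $\tau=m/(1-|y'|)$. The isotonic regression of the concatenation is the concatenation of the two regressions. Hence $|y|>1$, and (A.1) holds with the same $\tau$.

We may therefore fix $y'$, and with it $\tau$, and integrate over $y''$, which is almost everywhere generic. Let its blocks have sizes $m_l$ and means $(1+w_l)/\tau$, with $w_l>0$. Then

$$M(y)=\prod_l(1+w_l)^{-m_l},\qquad|y|=1+\frac1\tau\sum_lm_lw_l ,$$

so that the constraint $|y|\le B$ becomes $\sum m_lw_l\le\delta\tau$.

By Lemma 1(a), the positive sequences of length $m_l$ which satisfy (ii) and have their sum in $dx$ occupy the volume

$$\frac1{m_l}\,\frac{x^{m_l-1}\,dx}{(m_l-1)!}=\Big(\frac{e(1+w_l)}\tau\Big)^{m_l}\frac{p_{m_l}\,dw_l}{1+w_l},\qquad x=\frac{m_l(1+w_l)}\tau .$$

The factors $(1+w_l)^{m_l}$ cancel against $M(y)$.

Condition (i) orders the $w_l$ within each sequence. By symmetry we may drop it, provided we divide by the factorial of the number of blocks in each sequence. Summing over the ways of sharing $r$ blocks among $j$ sequences gives the factor $j^r/r!$. The integral over $y''$ is thus $(e/\tau)^mG_m^{(j)}(\delta\tau)$, and $(e/\tau)^m=(1-|y'|)^m/(m!\,p_m)$. □

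**PROOF OF PROPOSITION 2.** On $\mathcal A_m$ we have $\tau|y'|\le n-m$, so $\tau=m+\tau|y'|\le n$. For each way of sharing the terms of $y'$, the function $(n!/m!)(1-|y'|)^m$ has integral one over $\{|y'|<1\}$. Proposition 1 therefore gives

$$p_n^{-1}G_n^{(j)}(\delta n)\le V_n^{(j)}(B)\le(n+1)^{j-1}p_n^{-1}Z_j(n,\delta n). \tag{A.2}$$

This proves the last two inequalities of (3.1) for $j=1$.

Let $j=2$ and $x_1<\dots<x_n$. Write $y^{(i)}$ for the $n-1$ spacings read outwards from $x_i$. Given a unimodal $f$, choose $x_i$ equal to its mode if the mode is a sample point. Otherwise choose, among the one or two sample points adjacent to the mode, one where $f$ is largest. The values of $f$ at the other points are then admissible in the definition of $M(y^{(i)})$, and $f(x_i)\le1$. Conversely, each $M(y^{(i)})$ is the likelihood of a density of the class which takes the value 1 at its mode $x_i$. The maximized likelihood is thus $\max_iM(y^{(i)})$.

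Bound this maximum by a sum. For given spacings, the position of $x_i$ ranges over a length at most $B$. Hence $W_n^{(2)}\le nB\,V_{n-1}^{(2)}(B)$, and (A.2) gives the upper bound.

For the lower bound, keep only the densities with mode $\mu$, and average over $\mu$ uniform in $[0,B]$. Given spacings $y$ fit in the interval for a set of $\mu$ of length $(B-|y|)_+$. If $\delta n>1$, this yields

$$W_n^{(2)}\ge\frac{n!}B\int M(y)(B-|y|)_+\,dy\ge\frac{V_n^{(2)}(B-1/n)}{nB}\ge\frac{G_n^{(2)}(\delta n-1)}{p_n\,nB}.$$

If $\delta n\le1$, the last member is zero.

It remains to prove the first inequality of (3.1). Write $n=\sum m_l$ in (2.2) and use symmetry. Omitting the superscript,

$$nG_n(t)=j\sum_{k=1}^nkp_k\int_0^\infty G_{n-k}(t-kw)\frac{dw}{1+w}\ \ge\ p_n\log2\sum_{m<n}G_m(t-1).$$

Here we kept only $w\le1/k$ and used $k\log(1+1/k)\ge\log2$. Adding $G_n(t-1)\le G_n(t)$, and noting that $1/\log2+p_n<2$, we obtain $Z_j(n,t-1)\le2nG_n(t)/p_n$. Take $t=\delta n-1$. □

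The next two proofs use the same change of measure. By (2.3), for $s,\theta>0$ the formula

$$\mathbb P(N=m,\ D\in dt)=e^{-sm-\theta t-j\Psi(s,\theta)}\,dG_m^{(j)}(t) \tag{A.3}$$

defines the law of a random pair $(N,D)$. This pair is compound Poisson: its jumps $(m,mw)$ have intensity $jp_me^{-m(s+\theta w)}\,dw/(1+w)$.

**PROOF OF PROPOSITION 3.** By (2.3), $Z_j(n,t)\le\exp(ns+t\theta+j\Psi)$, and $\Psi\le I$ by Lemma A.1. This is the upper bound.

For the lower bound write $\lambda=\Lambda_j(n,t)$ and $x=2\sqrt\lambda$. Let $(s_*,\theta_*)$ be the minimizer in (3.2). We use (A.3) with

$$s=s_*+x/n,\qquad\theta=\theta_*+x/t .$$

Changes of variable give

$$-\sqrt s\,\partial_sI=\int_0^\infty\frac{(2+2z)^{-3/2}}{\theta+sz}\,dz,\qquad-\theta\,\partial_\theta I=\int_0^\infty\frac{z\,(2s+2z)^{-3/2}}{\theta+z}\,dz .$$

Both expressions decrease in $s$ and in $\theta$. By Lemma A.1 and (3.3),

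$$\mathbb EN\le-j\,\partial_sI(s,\theta)\le n\sqrt{s_*/s},\qquad\mathbb ED\le-j\,\partial_\theta I(s,\theta)\le t\theta_*/\theta .$$

It follows that $s(n-\mathbb EN)\ge x/2$ and $\theta(t-\mathbb ED)\ge x$.

Let $Y=sN+\theta D$ and $u=s+\theta w$. The covariance of $N$ and $D$ is nonnegative, so

$$\operatorname{Var}(sN)+\operatorname{Var}(\theta D)\le\operatorname{Var}Y=j\int_0^\infty u^2\varphi''(u)\frac{dw}{1+w}\le jI(s,\theta)\le\tfrac23\lambda .$$

By Chebyshev's inequality, $\mathbb P(N>n\text{ or }D>t)\le\frac23$ and $\mathbb P(Y<\mathbb EY-x)\le\frac16$. Also $\mathbb EY\ge j\Psi/2$, because $-u\varphi'(u)\ge\varphi(u)/2$. Therefore

$$Z_j(n,t)=e^{j\Psi}\,\mathbb E\big[e^Y\mathbf 1\{N\le n,\ D\le t\}\big]\ge\tfrac16\exp\big(\tfrac32j\Psi(s,\theta)-x\big). \tag{A.4}$$

Use the lower bound on $\psi$ and split the integral at $w=1/\theta$, noting that $1/\theta\le t$. This gives

$$\Psi(s,\theta)\ge I(s,\theta)-\tfrac23\log(1+t)-\sqrt2 .$$

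By convexity and (3.3), $jI(s,\theta)\ge\frac23\lambda-2x$. Substitution in (A.4) completes the proof. □

**PROOF OF PROPOSITION 4.** We have

$$\Psi(s,\theta)-I(s,\theta)=-\tfrac23\log(1+1/\theta)+\int_0^\infty\big[\psi(s+z)+\tfrac23\mathbf 1\{z<1\}\big]\frac{dz}{\theta+z}.$$

Let $s,\theta\to0$ with $s/\theta$ bounded. By Lemma A.1 the integrand is dominated by $C\min(z^{-1/2},z^{-3/2})$, and so

$$\Psi(s,\theta)=I(s,\theta)+\tfrac23\log\theta+\kappa+o(1). \tag{A.5}$$

Now use (A.3) with the $s$ and $\theta$ of Section 4, and put $X_n=n^{-5/6}(N-n,\ D-\delta n)$. For fixed $\xi\in\mathbb R^2$ and large $n$,

$$\log\mathbb Ee^{-\xi\cdot X_n}=j\Psi\big((s,\theta)+n^{-5/6}\xi\big)-j\Psi(s,\theta)+n^{1/6}\,\xi\cdot(1,\delta).$$

Recall that $I$ is homogeneous of degree $-1/2$ and that $j\nabla I(s_0,\theta_0)=-(1,\delta)$. By (A.5) and Taylor's formula, the right side tends to $\xi^{\mathsf T}\Sigma\xi/2$. Hence $X_n$ converges in law to the centred normal distribution with covariance $\Sigma$.

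To make this local, we show that for $|a|\le\pi$ and all real $b$,

$$\big|\mathbb Ee^{i(aN+bD)}\big|\le\exp\big[-c\min\{n^{1/3},\ n^{5/3}(a^2+b^2)\}\big]. \tag{A.6}$$

Keep only the jumps with $w\le1$ and $m\le J=\lfloor n^{2/3}\rfloor$. Minus the logarithm of the left side is then at least

$$cn^{1/3}\int_0^1\frac1J\sum_{m=1}^J\big[1-\cos m(a+bw)\big]\,dw .$$

Let $\|x\|$ be the distance from $x$ to $2\pi\mathbb Z$. The average of $1-\cos mx$ over $m\le J$ is at least $c\min(1,J^2\|x\|^2)$. For $\|x\|\le\pi/J$ this follows term by term. Otherwise it follows from $\sum_{m\le J}\cos mx\le\pi/(2\|x\|)\le J/2$.

If $|b|\le|a|/2$, then $\|a+bw\|\ge|a|/2$ on all of $[0,1]$. If $|b|>|a|/2$, then $\|a+bw\|\ge\min(1,|b|)/10$ on at least half of $[0,1]$. In both cases (A.6) follows.

Next put $\bar G_m(t)=\int_t^{t+1}G_m^{(j)}(v)\,dv$ and $h(z)=e^{-\theta z}\min\{1,(z+1)_+\}$. The function $h$ is continuous, and its Fourier transform

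$$\hat h(b)=\frac{e^{\theta+ib}-1}{(\theta+ib)^2}$$

is bounded by $C\min(1/\theta,1/b^2)$ for large $n$. By (A.3) and Fourier inversion,

$$\begin{aligned}e^{-sm-\theta t-j\Psi}\,\bar G_m(t)&=\mathbb E\big[\mathbf 1\{N=m\}\,h(t-D)\big]\\&=\frac1{4\pi^2}\int_{-\pi}^{\pi}\int_{\mathbb R}\mathbb E\big[e^{ia(m-N)+ib(t-D)}\big]\,\hat h(b)\,db\,da .\end{aligned}$$

By (A.6), the region $a^2+b^2>n^{-4/3}$ contributes $o(1/n)$, uniformly in $m$ and $t$. On the remaining region substitute $(a,b)=n^{-5/6}\xi$. The expectation is then bounded by $e^{-c|\xi|^2}$, while $\theta\hat h(b)$ is bounded and tends to one for each fixed $\xi$.

Since $n^{-5/3}/\theta=1/(\theta_0n)$, the whole expression is $O(1/n)$ uniformly. When $|m-n|+|t-\delta n|=o(n^{5/6})$, the convergence of $X_n$ and dominated convergence show that it is equivalent to

$$\big(2\pi\theta_0\,n\sqrt{\det\Sigma}\big)^{-1}.$$

Finally $\bar G_m(t-1)\le G_m^{(j)}(t)\le\bar G_m(t)$ and $\theta\to0$. The proposition follows from (A.5) and from $ns+\delta n\theta+jI(s,\theta)=\Lambda$. □

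**PROOF OF PROPOSITION 5.** Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a standard Poisson process. We use the Borel distribution [see Tanner (1961)]: for $\zeta>0$, the first index $l$ such that $\Gamma_l>l\zeta$ takes the value $l$ with probability $e^{-\zeta l}(\zeta l)^{l-1}/l!$. For $\zeta=1$ these probabilities are $p_l/l$, and they sum to one.

Put $m=n-k$ and represent $1-U_{n-i}$ as $\Gamma_{i+1}/\Gamma_{n+1}$. With $\zeta=\Gamma_{m+1}/m$,

$$E_m=\{\Gamma_{m+1+l}-\Gamma_{m+1}\le l\zeta\ \text{ for }1\le l\le k\}.$$

These increments are independent of $\zeta$. Integrating the Borel probabilities against the gamma law of $\Gamma_{m+1}$, we find

$$\mathbb P(E_m)=1-\sum_{l=1}^k\frac{p_l}l\cdot\frac{mp_m}{(m+l)\,p_{m+l}} .$$

The last fraction lies between $1-l/m$ and $1$, because $p_m$ decreases and $mp_m$ increases. Since $\sum_{l=1}^kp_l\le\sqrt k$, the result follows. □
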